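\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}
\title{Root-$n$ Inference under Endogenous Heteroskedasticity\\ of Unknown Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Two-stage least squares can be inconsistent when the scale of the error depends on an endogenous regressor. Alejo, Galvao, Martinez-Iriarte, and Montes-Rojas obtain a root-$n$ asymptotically normal estimator by assuming that the skedastic function and the control function are polynomials of known degree. We remove both assumptions at once, without a common support condition. The structural coefficients are an explicit function of finitely many averages, and the resulting estimator is asymptotically normal when the product of two nuisance errors is $o_p(n^{-1/2})$. A lower bound shows that this threshold is sharp. If the instrument, the covariates and the first-stage error are independent, no nuisance rate is needed. The parametric rate is then attained for a merely measurable skedastic function and any fixed number of covariates, with a continuous instrument of arbitrarily small range or, under a nonlinearity condition, a binary instrument. Consistent variance estimators are given in every case.
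\end{abstract}

\section{Introduction}

This paper concerns inference on the coefficients of a linear model whose error is scaled by an unknown function $g$ of an endogenous regressor and of covariates. Under a control function (CF) condition, the regression of the outcome on the regressors $T$ and the first-stage error $V$ is $T'\alpha+g(T)r(V)$. Alejo, Galvao, Martinez-Iriarte, and Montes-Rojas (2024), hereafter AGMM, take $g$ and $r$ to be polynomials of known degree. Their Theorem 1 shows that two-step least squares is then root-$n$ consistent and asymptotically normal. They choose polynomials to secure identification and to avoid nonparametric estimation with many covariates. We show that both aims can be met with $g$ and $r$ unknown.

The idea is to average the regression over rectangles that lie inside the support of $(T,V)$. Under a product measure the average of $g(T)r(V)$ factors exactly, however large the rectangle and however irregular the functions. A fixed number of rectangles therefore reduces $g$ and $r$ to finitely many numbers with no approximation error, and $\alpha$ can be solved for in closed form.

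Theorem \ref{th:main} establishes root-$n$ asymptotic normality when the errors in estimating a regression and a weight have product $o_p(n^{-1/2})$. It covers unknown $g$ and $r$. Subject to our moment conditions it also covers the polynomial model, including its discrete cases. Theorems \ref{th:cont} and \ref{th:bin} assume that the instrument, the covariates and $V$ are independent, and they estimate neither $g$ nor $r$. For a continuous instrument, Theorem \ref{th:cont} asks for no smoothness of either function. For a binary instrument, Theorem \ref{th:bin} asks for no smoothness of $g$. The number of covariates enters neither their conditions nor their rates. Theorem \ref{th:lower} shows that without such structure the threshold $n^{-1/2}$ in Theorem \ref{th:main} cannot be raised, for any estimator. We also give standard errors, and a confidence set that remains valid when the regressor is exogenous.

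The closest earlier results treat one side of the product as known. Florens, Heckman, Meghir, and Vytlacil (2008) identify average effects when heterogeneity is polynomial in the treatment. Masten and Torgovitsky (2014) obtain a root-$n$ estimator of a trimmed average effect when it is linear in known functions of the regressors. Newey and Stouli (2025) give identification conditions when either the functions of the treatment or the functions of the control are known. These papers allow several dimensions of heterogeneity, which we do not. With an unrestricted regression, Imbens and Newey (2009) need common support, and the debiased estimator of Escanciano and P\'erez-Izquierdo (2023) relies on such a support condition. Torgovitsky (2015) and D'Haultf\oe uille and F\'evrier (2015) avoid it by linking overlapping comparisons, as we do. Theirs are identification results, and they require a scalar structural error that is fully independent of the instrument. Abrevaya and Xu (2023) leave the scale function unspecified for a binary treatment and estimate it by smoothing over the covariates. We know of no earlier root-$n$ result in the CF model with $g$ and $r$ both unknown and without common support.

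Several tools are borrowed. Removing a single factor by ratios is the quasi-differencing of Holtz-Eakin, Newey, and Rosen (1988). Theorem \ref{th:main} uses augmented weighting and cross-fitting (Robins, Rotnitzky, and Zhao, 1994; Chernozhukov et al., 2018; Chernozhukov, Newey, and Singh, 2022). Theorem \ref{th:cont} weights by an estimated design density (Hirano, Imbens, and Ridder, 2003; Lewbel and Schennach, 2007). Theorem \ref{th:bin} uses pairwise comparisons (Ahn and Powell, 1993) with a small bandwidth (Cattaneo, Crump, and Jansson, 2014). The lower bound follows the structure-agnostic formulation of Balakrishnan, Kennedy, and Wasserman (2023) and Jin and Syrgkanis (2024). Its mixture argument, and the insight that knowledge of the design can replace smoothness, go back to Robins and Ritov (1997).

Section \ref{sec:model} states the model, and Section \ref{sec:cf} derives the formula for $\alpha$. Section \ref{sec:ex} verifies its conditions in examples. Section \ref{sec:est} contains the estimators and Section \ref{sec:lower} the lower bound. Section \ref{sec:concl} lists what remains open. All proofs are in the Appendix.

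\section{A linear model with endogenous heteroskedasticity of unknown form}\label{sec:model}

\subsection{Model}

Let $X$ contain a constant, and put $T=(D,X')'$ and $\alpha=(\alpha_1,\alpha_2')'$. The model of AGMM is
\begin{align}
Y&=T'\alpha+g(T)\varepsilon,\label{eq:y}\\
D&=Z'\pi_1+X'\pi_2+h(X,Z;\gamma)V,\label{eq:d}
\end{align}
with $h>0$ and $E[V|X,Z]=0$. Write $\phi=(\pi_1',\pi_2',\gamma')'$. For a generic value $\varphi$ of this parameter, $V(\varphi)$ is the solution of \eqref{eq:d} for $V$.

\begin{assumption}\label{a:model}
(i) The observations $O_i=(Y_i,D_i,X_i,Z_i)$ are i.i.d., satisfy \eqref{eq:y}--\eqref{eq:d}, and have moments of all orders. (ii) $E[\varepsilon]=0$ and $E[\varepsilon|D,X,Z]=r(V)$. (iii) The functions $g$ and $r$ are Borel, and $|g|$ is bounded by a polynomial.
\end{assumption}

\begin{assumption}\label{a:first}
(i) On a ball $\Phi$ centered at $\phi$, $V(\varphi)$ is twice continuously differentiable. The suprema over $\Phi$ of $|V(\varphi)|$ and of the norms of these derivatives have moments of all orders. (ii) $\hat\phi-\phi=n^{-1}\sum_i\psi_{\phi}(O_i)+o_p(n^{-1/2})$, where $\psi_\phi$ has mean zero and finite variance. There are estimates with $n^{-1}\sum_i|\hat\psi_{\phi,i}-\psi_\phi(O_i)|^2=o_p(1)$.
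\end{assumption}

Assumption \ref{a:model}(ii) is implied by Assumptions 1 and 3 of AGMM. Assumption \ref{a:first}(ii) is what their Proposition 1 and the proof of their Lemma 3 provide for the first stage, which we leave unchanged. Moments of all orders spare us from tracking exponents in H\"older's inequality. We do not impose their Assumptions 4 and 5, which make $g$ and $r$ polynomials. The model gives
\begin{equation}\label{eq:m}
E[Y|T,Z]=m(T,V),\qquad m(t,v):=t'\alpha+g(t)r(v),\qquad E[r(V)]=0 .
\end{equation}

\subsection{Motivation: Inconsistency of the polynomial estimator}

An error in the polynomial specification passes directly to the estimate of $\alpha_1$.

\begin{example}
Let $X=1$ and $D=Z+V$, with $Z$ and $V$ independent, continuously distributed and symmetric about zero. Let $g(d)=1+d^2$ and $r(v)=v$. The first-degree estimator regresses $Y$ on $(1,D,V,DV)$. Under $(Z,V)\mapsto(-Z,-V)$, the regressors $1$ and $DV$ are even, while $D$, $V$ and $g(D)V$ are odd. The bias in $\alpha_1$ is thus the coefficient of $Z$ in the projection of $g(D)V$ on $(Z,V)$, which is $2E[V^2]$.
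\end{example}

Example 2 of AGMM observes that the derivatives of the regression at one point do not determine $\alpha_1$. Comparing different points gives more. Since $m(t,v)-m(t,v')=g(t)\{r(v)-r(v')\}$, local variation in $v$ reveals $r$ locally up to an affine map. The next section turns this into finitely many moment conditions.

\section{A control function approach without polynomials}\label{sec:cf}

Let $F$ be the law of $V$. Let $\nu$ be the product of Lebesgue measure in $d$ and the law $P_X$ of $X$. A \emph{window system}, chosen by the researcher and fixed as $n$ grows, consists of the following.
\begin{enumerate}
\item Functions $b_1,\dots,b_K:\mathbb R\to[0,1]$ that sum to one, have two bounded continuous derivatives, and satisfy $E[b_k(V)]>0$.
\item For $l=1,\dots,L$, a set $\cK_l\subset\{1,\dots,K\}$ and a Borel vector function $a_l(t;\varphi)$ that vanishes for $t$ outside a bounded Borel set $\mathcal T_l$. It is bounded and has two bounded continuous derivatives in $\varphi\in\Phi$. We write $a_l(t)=a_l(t;\phi)$.
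\end{enumerate}
Let $\tau$ stack the entries of
\[
A_l=\int a_l(t)t'\dd\nu,\qquad B_k=\int b_k\dd F,\qquad C_{lk}=\iint a_l(t)b_k(v)m(t,v)\dd\nu\dd F\quad(k\in\cK_l).
\]
Put $\theta_{lk}=C_{lk}/B_k$, $G_l=\int a_lg\dd\nu$ and $\rho_k=\int b_kr\dd F/B_k$. By \eqref{eq:m} and Fubini's theorem,
\begin{equation}\label{eq:rank}
\theta_{lk}=A_l\alpha+G_l\rho_k\quad(k\in\cK_l),\qquad \sum_{k=1}^K B_k\rho_k=0 .
\end{equation}

The next two assumptions replace the second-stage rank condition of AGMM. The first says that \eqref{eq:rank} can be solved for $\alpha$. The second says that the data reveal $C_{lk}$.

\begin{assumption}\label{a:rank}
Each $A_l$ has full column rank, and one of the following holds.
\begin{itemize}
\item[(a)] Single window: $K=L=1$ and $\cK_1=\{1\}$.
\item[(b)] Chain: $L=K-2\ge1$, $\cK_l=\{l,l+1,l+2\}$, all $G_l\ne0$, and $\rho_k\ne\rho_{k+1}$ for all $k<K$.
\item[(c)] Nonlinear scale: $L=1$, $\cK_1=\{k,k+1\}$, $\rho_k\neq\rho_{k+1}$, and $(A_1,G_1)$ has full column rank.
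\end{itemize}
\end{assumption}

\begin{assumption}\label{a:weight}
There are a linear space $\cM$ of functions $\mu(t,v)$, containing $m$, and square-integrable weights $\omega_{lk}(T,Z)$, $k\in\cK_l$, such that
\[
E[\omega_{lk}(T,Z)\mu(T,V)]=\iint a_l(t)b_k(v)\mu(t,v)\dd\nu\dd F\qquad\text{for all }\mu\in\cM .
\]
\end{assumption}

Define $H(\tau)$ as follows. In case (a) it is the least squares coefficient of $\theta_{11}$ on $A_1$. In case (c) it is the coefficient on $A_1$ in the least squares fit of $\theta_{1k}$ on $(A_1,\theta_{1,k+1}-\theta_{1k})$. In case (b), put $\Delta_l=\theta_{l,l+1}-\theta_{ll}$, $u_1=0$, $u_2=1$, and
\begin{gather}
u_{l+2}=u_{l+1}+(u_{l+1}-u_l)\frac{\Delta_l'(\theta_{l,l+2}-\theta_{l,l+1})}{\Delta_l'\Delta_l},\qquad \bar u=\frac{\sum_kB_ku_k}{\sum_kB_k},\notag\\
H(\tau)=\Big(\sum_lA_l'A_l\Big)^{-1}\sum_lA_l'\Big(\theta_{ll}-\frac{u_l-\bar u}{u_{l+1}-u_l}\Delta_l\Big).\label{eq:H}
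\end{gather}

\begin{lemma}\label{l:id}
Under Assumptions \ref{a:model} and \ref{a:rank}, $H$ is smooth near $\tau$ and $\alpha=H(\tau)$. If Assumption \ref{a:weight} also holds, then $C_{lk}=E[\omega_{lk}Y]$.
\end{lemma}

\begin{remark}
When $\cM$ is unrestricted, case (a) requires common support: on the window, every value of $V$ must occur with every value of $T$. Cases (b) and (c) pair each $a_l$ with only three or two of the $b_k$. They use nothing outside the observed support.
\end{remark}

\section{Illustrative examples}\label{sec:ex}

\subsection{The polynomial model}\label{sec:poly}

Let $R=R(T,V)$ be the second-stage regressors of AGMM, with $E[RR']$ nonsingular as they assume. Let $\cM$ be their span. Take a single window with $a_1(t)=t\one\{|t|\le M\}$. For large $M$ the matrix $A_1$ is nonsingular, and Assumption \ref{a:weight} holds with
\begin{equation}\label{eq:polyw}
\omega_{11}=\Big(\iint a_1R'\dd\nu\dd F\Big)E[RR']^{-1}R .
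\end{equation}
Here $D$ and $Z$ may be discrete, and $r$ may vanish.

\subsection{A continuous instrument with small range}

Let $Z$ be scalar. Write $d(x,z,v)=z\pi_1+x'\pi_2+h(x,z;\gamma)v$ and $J(x,z,v)=\partial_zd(x,z,v)$.

\begin{assumption}\label{a:cont}
There are nondegenerate compact intervals $\cZ$ and $\cV\subset\operatorname{supp}F$, and a compact set $\cX$ with $E[XX'\one\{X\in\cX\}]$ nonsingular, such that the following hold. (i) On $\cX\times\cZ$ and near $\gamma$, $h$ is positive, and $h$ and its derivatives in $(z,\gamma)$ up to order three are jointly continuous. (ii) $J>0$ on $\cX\times\cZ\times\cV$. (iii) On that set, $P_X\otimes\mathrm{Leb}\otimes F$ has a bounded density $\lambda$ with respect to the law of $(X,Z,V)$.
\end{assumption}

The interval $\cZ$ can be arbitrarily short. If $V$ is independent of $(X,Z)$, then $\lambda=1/p(z|x)$, where $p$ is the conditional density of $Z$.

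Call a window system \emph{interior} if it has two properties. First, $a_l(d,x;\varphi)=0$ for $x\notin\cX$. Second, if $k\in\cK_l$, $v\in\operatorname{supp}F$ and $a_l(d,x)b_k(v)\ne0$, then $v\in\cV$ and $d=d(x,z,v)$ for some $z\in\cZ$. Let $z_0$ be the midpoint of $\cZ$, and let $s(t)$ solve $d=d(x,z_0,s)$.

\begin{proposition}\label{p:win}
Let Assumptions \ref{a:model} and \ref{a:cont} hold.
\begin{itemize}
\item[(i)] Every interior system satisfies Assumption \ref{a:weight} with
\begin{equation}\label{eq:w}
\omega_{lk}=\one\{Z\in\cZ\}\,a_l(T)b_k(V)J(X,Z,V)\lambda(X,Z,V),
\end{equation}
where $\cM$ consists of all Borel functions for which the integrals converge absolutely.
\item[(ii)] Suppose that $g\ne0$ $\nu$-a.e., and that $r$ is not $F$-a.e.\ constant on any open subinterval of $\cV$. If $\cV=\operatorname{supp}F$, some interior system satisfies Assumption \ref{a:rank}(b). If $g$ is not $\nu$-a.e.\ linear in $t$ on $\{t:x\in\cX,\ s(t)\in\cV\}$, some interior system satisfies Assumption \ref{a:rank}(c).
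\item[(iii)] If $\cV=\operatorname{supp}F$, one explicit interior system satisfies Assumption \ref{a:rank}(b) for every positive $g$ and every strictly monotone $r$.
\end{itemize}
\end{proposition}

The system in (iii) consists of smooth bumps on a sufficiently fine grid. Choosing it requires no further knowledge of $g$ or $r$. The last statement in (ii) allows $V$ to be unbounded.

\subsection{An integer-valued instrument}\label{sec:lattice}

For a discrete instrument, positive $g$ and monotone $r$ are not enough. Let $X=1$ and $D=Z+V$, where $Z$ takes values in $\{0,1,2,\dots\}$ and is independent of $(V,\varepsilon)$. Let $|V|\le1$, $E[V\sin(2\pi V)]\ne0$, $g(d)=2+d$ and $r(v)=v$. Put $u(v)=2+\sin(2\pi v)$ and $c=E[Vu(V)]/E[u(V)]$, which is nonzero. Since $u(D)=u(V)$,
\[
(2+D)\varepsilon=c(2+D)+\frac{2+D}{u(D)}\,(\varepsilon-c)u(V).
\]
The error $(\varepsilon-c)u(V)$ satisfies Assumption \ref{a:model}(ii), and its scale is smooth and positive on the support. Hence $\alpha_1$ and $\alpha_1+c$ are observationally equivalent. This is why Theorem \ref{th:bin} requires some nonlinearity in $g$.

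\section{Estimation and inference}\label{sec:est}

Take $n$ even and split the sample into halves. For a kernel $\xi(O_i,O_j)$, let $\U\xi$ be its average over ordered pairs $i\ne j$ in the same half. Define
\[
\Pi\xi(o)=E[\xi(o,O_2)]+E[\xi(O_1,o)]-2E[\xi(O_1,O_2)].
\]
An estimator $\hat\alpha$ \emph{has influence function} $\psi_\alpha$ if $E[\psi_\alpha]=0$, $\Omega_\alpha:=E[\psi_\alpha\psi_\alpha']$ is finite, and
\begin{equation}\label{eq:al}
\sqrt n(\hat\alpha-\alpha)=\frac1{\sqrt n}\sum_{i=1}^n\psi_\alpha(O_i)+o_p(1)\overset{d}{\to}\mathcal N(0,\Omega_\alpha).
\end{equation}

\subsection{The general estimator}

Let $\kappa_j(\varphi)$ stack $\int a_l(d,X_j;\varphi)(d,X_j')\dd d$ and $b_k(V_j(\varphi))$. At $\varphi=\phi$ their means are $A_l$ and $B_k$. Let $\xi(\varphi,\mu,w)$ be the kernel that stacks $\kappa_j(\varphi)$ and
\begin{equation}\label{eq:xi}
b_k(V_j(\varphi))\int a_l(d,X_i;\varphi)\mu(d,X_i,V_j(\varphi))\dd d+w_{lk}(T_j,Z_j)\{Y_j-\mu(T_j,V_j(\varphi))\}.
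\end{equation}
In each half we use estimates $\hat m$ and $\hat\omega$ computed from the other half, and we set
\[
\hat\tau=\U\xi(\hat\phi,\hat m,\hat\omega),\qquad \hat\alpha=H(\hat\tau).
\]
Let $\|\cdot\|_2$ be the $L^2$ norm under the law of the data, with estimates held fixed. Put $\|\mu\|_*^2=\|\mu(T,V)\|_2^2+\sum_l\sum_{k\in\cK_l}\int_{\operatorname{supp}b_k}\int_{\mathcal T_l}\mu^2\dd\nu\dd F$.

\begin{assumption}\label{a:nuis}
The following hold for each half.
(i) With probability tending to one, $\hat m\in\cM$; the functions $m$ and $\hat m$ are twice continuously differentiable in $v$; they and these derivatives are bounded by a fixed polynomial in $(t,v)$; and $\omega$ and $\hat\omega$ are bounded by a fixed function of $(T,Z)$ with moments of all orders.
(ii) $\|\hat m-m\|_*+\|\partial_v\hat m-\partial_vm\|_*+\|\hat\omega-\omega\|_2=o_p(1)$.
(iii) $\|\hat m-m\|_2\|\hat\omega-\omega\|_2=o_p(n^{-1/2})$.
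\end{assumption}

\begin{theorem}\label{th:main}
Under Assumptions \ref{a:model}--\ref{a:weight} and \ref{a:nuis}, $\hat\alpha$ satisfies \eqref{eq:al} with $\psi_\alpha=\nabla H(\tau)\psi_\tau$, where
\[
\psi_\tau=\Pi\xi(\phi,m,\omega)+\Gamma_1\psi_\phi,\qquad \Gamma_1=E[\partial_\varphi\xi(\phi,m,\omega)].
\]
\end{theorem}

\begin{remark}
In Section \ref{sec:poly}, let $\hat m$ be the fitted regression of AGMM and let $\hat\omega$ be the sample analogue of \eqref{eq:polyw}. The first is root-$n$ consistent and the second is consistent, so Assumption \ref{a:nuis} holds. Outside that model, $\hat m$ need not have the product form \eqref{eq:m}. Thus $g$ and $r$ never have to be separated from each other or from $\alpha$ in a preliminary step.
\end{remark}

\subsection{A randomly assigned continuous instrument}

Assumption \ref{a:nuis}(iii) may be demanding with many covariates. Under independence it can be dropped. Divide $\cZ$ into $\lceil\sqrt n\rceil$ cells of equal length $\ell$. Let $\hat p(z)$ be the number of $Z_i$ in the cell of $z$, divided by $n\ell$. Let $\zeta(\varphi)$ stack the vectors
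\[
\one\{Z\in\cZ\}\,a_l(T;\varphi)\,b_k(V(\varphi))\,J(\varphi)\,Y,\qquad k\in\cK_l,
\]
where $J(\varphi)$ is $J(X,Z,V)$ computed at $\varphi$. Ratios below are zero when $Z\notin\cZ$, and an omitted argument $\varphi$ equals $\phi$. Define
\[
\tilde\tau=\frac1n\sum_{i=1}^n\begin{pmatrix}\kappa_i(\hat\phi)\\ \zeta_i(\hat\phi)/\hat p(Z_i)\end{pmatrix},\qquad\tilde\alpha=H(\tilde\tau).
\]

\begin{theorem}\label{th:cont}
Let Assumptions \ref{a:model}--\ref{a:rank} and \ref{a:cont} hold with an interior system. Suppose that $X$, $Z$ and $V$ are mutually independent, and that $Z$ has an unknown positive Lipschitz density $p$ on $\cZ$. Then $\tilde\alpha$ has influence function $\nabla H(\tau)\psi_\tau$, where
\[
\psi_\tau=\begin{pmatrix}\kappa-E[\kappa]\\ \{\zeta-E[\zeta|Z]\}/p(Z)\end{pmatrix}+\Gamma_2\psi_\phi,\qquad
\Gamma_2=E\begin{pmatrix}\partial_\varphi\kappa\\ \partial_\varphi\zeta/p(Z)\end{pmatrix}.
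\]
\end{theorem}

The functions $g$ and $r$ may be discontinuous everywhere, and $X$ may have any fixed dimension. By Proposition \ref{p:win}(iii), when $\cV=\operatorname{supp}F$ a single estimator serves for all positive $g$ and strictly monotone $r$.

\subsection{A randomly assigned binary instrument}\label{sec:bin}

With a binary instrument, $D$ takes two values given $(X,V)$, so Assumption \ref{a:cont} fails. We use rectangles in $(X,Z)$ instead, at each value of $S=D-X'\pi_2$.

\begin{assumption}\label{a:bin}
$Z\in\{0,1\}$ is nondegenerate; $X$, $Z$ and $V$ are mutually independent; $h$ does not depend on $X$; and $E[XX']$ is nonsingular. $V$ has a density $f$, and both $f$ and $rf$ are bounded with two bounded derivatives.
\end{assumption}

Put $f_z(s)=P(Z=z)f((s-z\pi_1)/h(z))/h(z)$, and define $q_z$ in the same way from $rf$. Write $T_s=(s+X'\pi_2,X')'$. Choose a bounded Borel function $c(x)$, and a bounded Borel vector $w(t)$ of the same dimension as $T$ with bounded support. Let $\chi(X)=c(X)-X'\beta$ be the residual from the linear projection of $c(X)$ on $X$. Define
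\[
\Lambda(s)=E[\chi(X)g(T_s)]\{q_1(s)f_0(s)-q_0(s)f_1(s)\},\qquad Q=\int\Lambda(s)E[w(T_s)T_s']\dd s .
\]
Let $\vartheta=(\pi_2',\beta')'$ and $k_n(u)=\tfrac12n^{3/4}\one\{|u|\le n^{-3/4}\}$. Consider the kernel
\[
\xi_n(a,\vartheta)=k_n(S_i-S_j)(Z_j-Z_i)\,\chi(X_j)Y_j\,w(T_i)(Y_i-T_i'a),
\]
which depends on $\vartheta$ through $S$ and $\chi$. In each half, let $\hat\vartheta$ come from least squares of $D$ on $(Z,X)$ and of $c(X)$ on $X$ in the other half. Let $\psi_\vartheta$ be the usual least squares influence function. The estimator $\check\alpha$ solves the linear equations $\U\xi_n(a,\hat\vartheta)=0$.

\begin{theorem}\label{th:bin}
Let Assumptions \ref{a:model} and \ref{a:bin} hold. If $Q$ is nonsingular, $\check\alpha$ has influence function $Q^{-1}(\psi_0+\Gamma_3\psi_\vartheta)$, with $\psi_0$ and $\Gamma_3$ defined in the Appendix. There is a choice of $(c,w)$ with $Q$ nonsingular whenever, for all $s$ in a set of positive measure, $q_1(s)f_0(s)\ne q_0(s)f_1(s)$ and $g(T_s)$ is not almost surely linear in $X$.
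\end{theorem}

The condition $q_1f_0\neq q_0f_1$ says that both instrument values occur at $S=s$ and lead to different values of $r(V)$.

\subsection{Inference}

For $i$ in a half $I$ of size $N=n/2$, let
\[
\hat\Pi_i\xi=\frac1{N-1}\sum_{j\in I\setminus\{i\}}\{\xi(O_i,O_j)+\xi(O_j,O_i)\}-2\U_I\xi ,
\]
where $\U_I$ averages over the ordered pairs in $I$. We estimate the influence functions as follows.
\begin{enumerate}
\item For Theorem \ref{th:main}, use $\nabla H(\hat\tau)\hat\psi_{\tau,i}$, where
\[
\hat\psi_{\tau,i}=\hat\Pi_i\xi(\hat\phi,\hat m,\hat\omega)+\{\U\partial_\varphi\xi(\hat\phi,\hat m,\hat\omega)\}\hat\psi_{\phi,i}.
\]
\item For Theorem \ref{th:cont}, replace $(\tau,\phi,p,\psi_\phi)$ by their estimates, $E[\zeta|Z]$ by the cell mean, and the other expectations by sample means.
\item For Theorem \ref{th:bin}, use $\hat Q^{-1}\{\hat\Pi_i\xi_n(\check\alpha,\hat\vartheta)+\hat\Gamma_3\hat\psi_{\vartheta,i}\}$. Here $\hat\psi_{\vartheta,i}$ is the least squares plug-in and $\hat Q=-\U\partial_a\xi_n(a,\hat\vartheta)$. For each coordinate vector $e$, set $\hat\Gamma_3e=n^{1/4}\U\xi_n(\check\alpha,\hat\vartheta+n^{-1/4}e)$.
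\end{enumerate}

\begin{lemma}\label{l:var}
Under the conditions of each theorem, the corresponding estimates satisfy $\hat\Omega_\alpha:=n^{-1}\sum_i\hat\psi_{\alpha,i}\hat\psi_{\alpha,i}'\overset{p}{\to}\Omega_\alpha$.
\end{lemma}

Wald tests and intervals follow when $\Omega_\alpha$ is nonsingular. If $D$ is exogenous, however, then $r=0$ and Assumption \ref{a:rank}(b) fails. A projection covers this case. Let $\bar\tau$ be $\hat\tau$ or $\tilde\tau$. Let $\hat c$ be the $1-\varsigma$ quantile of the norm of a $\mathcal N(0,n^{-1}\sum_i\hat\psi_{\tau,i}\hat\psi_{\tau,i}')$ vector. Let $\mathcal A_n$ be the set of $a$ for which some $\tau^\circ$ with $|\tau^\circ-\bar\tau|\le\hat c/\sqrt n$ satisfies \eqref{eq:rank}, with $\alpha=a$ and some $(G_l^\circ,\rho_k^\circ)$.

\begin{corollary}\label{c:set}
In Theorem \ref{th:main} or \ref{th:cont}, replace Assumption \ref{a:rank} by the following: $L=K-2\ge1$, $\cK_l=\{l,l+1,l+2\}$, each $A_l$ has full column rank, and $E|\psi_\tau|^2>0$. Then $\liminf_nP(\alpha\in\mathcal A_n)\ge1-\varsigma$. Moreover, $\sup_{a\in\mathcal A_n}|a-\alpha|=O_p(n^{-1/2})$ both under Assumption \ref{a:rank}(b) and when $r=0$.
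\end{corollary}

\section{Sharpness of the rate condition}\label{sec:lower}

One might hope to weaken Assumption \ref{a:nuis}(iii) by making better use of the product structure. This is impossible even when $r$ and the first stage are known.

Let $X=(1,X_1)'$ with $X_1$ uniform on $[0,1]$. Given $X$, let $Z$ have density $p(z|x)$ on $[0,1]$. Let $V$ be uniform on $[-1,1]$ and $U$ standard normal, independent of each other and of $(X,Z)$. Set
\[
D=Z+V,\qquad Y=\alpha_1D+g(T)\varepsilon,\qquad\varepsilon=V+U/g(T).
\]
For $\epsilon_n,\eta_n\in(0,1/2]$, let $\mathcal P_n$ be the class of these models with
\[
|\alpha_1|\le\epsilon_n,\qquad\sup|g-1|\le\epsilon_n,\qquad\sup|p-1|\le\eta_n .
\]
Each satisfies Assumptions \ref{a:model} and \ref{a:cont}, with $r(v)=v$. Knowing $\mathcal P_n$ amounts to holding estimates of $m$ and $\omega$ whose errors are $O(\epsilon_n)$ and $O(\eta_n)$.

\begin{theorem}\label{th:lower}
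There is an estimator with $\hat\alpha_1-\alpha_1=O_p(n^{-1/2})$ uniformly over $\mathcal P_n$ if and only if $\epsilon_n\eta_n=O(n^{-1/2})$. If $\sqrt n\epsilon_n\eta_n\to\infty$, then for every $M>0$,
\[
\liminf_{n\to\infty}\ \inf_{\hat\alpha_1}\ \sup_{\mathcal P_n}P\big(\sqrt n|\hat\alpha_1-\alpha_1|\ge M\big)\ge\tfrac12 .
\]
\end{theorem}

The choice $\epsilon_n=\eta_n=1/2$ shows the role of the design in Theorem \ref{th:cont}. If both $g$ and the law of $Z$ depend arbitrarily on $X$, no estimator is uniformly root-$n$ consistent.

\section{Conclusion}\label{sec:concl}

Root-$n$ inference under endogenous heteroskedasticity does not require a model for the skedastic function or for the control function. Finitely many averages determine the coefficients, and under independence they can be estimated without smoothing over the covariates.

Some questions remain. We keep a parametric first stage, take the windows as given, and make no efficiency claim. The normal limits are pointwise in the distribution of the data. Proposition \ref{p:win} also leaves out the case in which $V$ is unbounded and $g$ is linear without being known to be so. A chain would then need a growing number of windows.

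\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Expectations involving an estimate from the other half of the sample hold that estimate fixed.

\subsection{Cross-fitted U-statistics}

\begin{lemma}\label{l:u}
Let $\xi_n$ be a random kernel that is independent of the half $I$. Suppose that $E|\xi_n(O_1,O_2)|^2=o_p(n)$ and $\|\Pi\xi_n-\psi\|_2=o_p(1)$ for a fixed square-integrable $\psi$. Then $E[\psi]=0$,
\[
\U_I\xi_n=E[\xi_n]+\frac1N\sum_{i\in I}\psi(O_i)+o_p(n^{-1/2}),\qquad \frac1N\sum_{i\in I}|\hat\Pi_i\xi_n-\psi(O_i)|^2=o_p(1).
\]
\end{lemma}

\begin{proof}
Condition on the kernel. Since $\Pi\xi_n$ has mean zero, so does $\psi$. By Hoeffding's decomposition, $\U_I\xi_n-E[\xi_n]-N^{-1}\sum_i\Pi\xi_n(O_i)$ is an average of $N(N-1)/2$ uncorrelated centered terms, each with second moment at most $E|\xi_n|^2$. It is therefore $o_p(n^{-1/2})$. So is the sample mean of $\Pi\xi_n-\psi$, by Chebyshev's inequality.

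Given $O_i$, the average over $j$ in $\hat\Pi_i\xi_n$ has mean $\Pi\xi_n(O_i)+2E[\xi_n]$. Its expected conditional variance is at most $4E|\xi_n|^2/(N-1)=o_p(1)$. Markov's inequality and the first claim give the second.
\end{proof}

\subsection{Proof of Lemma \ref{l:id}}

In case (a), \eqref{eq:rank} gives $\rho_1=0$ and $\theta_{11}=A_1\alpha$. In case (c), $\theta_{1,k+1}-\theta_{1k}$ is a nonzero multiple of $G_1$. The fit is then exact and unique, and its coefficient on $A_1$ is $\alpha$.

In case (b), $\Delta_l=G_l(\rho_{l+1}-\rho_l)\ne0$. The fraction in the recursion equals $(\rho_{l+2}-\rho_{l+1})/(\rho_{l+1}-\rho_l)$. By induction $u_k=(\rho_k-\rho_1)/(\rho_2-\rho_1)$. Since $\sum_kB_k\rho_k=0$, we have $u_k-\bar u=\rho_k/(\rho_2-\rho_1)$. The last bracket in \eqref{eq:H} is thus $\theta_{ll}-G_l\rho_l=A_l\alpha$.

In each case $H$ is a rational function whose denominators do not vanish at $\tau$. Finally, $E[\omega_{lk}Y]=E[\omega_{lk}m(T,V)]=C_{lk}$ by \eqref{eq:m} and Assumption \ref{a:weight}. \qed

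\subsection{Proof of Proposition \ref{p:win}}

\emph{Part (i).} By Assumption \ref{a:cont}(iii),
\[
E[\omega_{lk}\mu]=\int_{\cX}\int_{\cV}\int_{\cZ}a_l(d(x,z,v),x)\,b_k(v)\,\mu(d(x,z,v),x,v)\,J(x,z,v)\dd z\dd F\dd P_X .
\]
Change variables from $z$ to $d(x,z,v)$, which is increasing with derivative $J$. The system is interior, so the resulting integral covers all points where $a_lb_k\neq0$, up to a null set.

\emph{Construction of the windows.} Let $\underline J=\min J$ and $\bar h=\max h$ over the compact sets of Assumption \ref{a:cont}. Fix $0<\delta\le\underline J|\cZ|/(6\bar h)$. For $(x,v)\in\cX\times\cV$, the range of $d(x,\cdot,v)$ contains every point within $\underline J|\cZ|/2$ of $d(x,z_0,v)$. Also $d-d(x,z_0,v)=h(x,z_0;\gamma)\{s(t)-v\}$. Hence
\begin{equation}\label{eq:reach}
|s(t)-v|\le3\delta\quad\Longrightarrow\quad d=d(x,z,v)\text{ for some }z\in\cZ .
\end{equation}

Take knots $v_1<\dots<v_K$ in $\cV$. For $1\le k<K$, let $\sigma_k$ be smooth, zero up to $v_k$, one from $v_{k+1}$ on, and strictly increasing in between. Put $\sigma_0=1$, $\sigma_K=0$ and $b_k=\sigma_{k-1}-\sigma_k$. Let $\iota$ be smooth, positive on $(-1,1)$ and zero elsewhere. For a center $s_0$, define
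\[
a(t;\varphi)=\iota\big(\{s(t;\varphi)-s_0\}/\delta\big)\one\{x\in\cX\}\,\mathbf p(t),
\]
where $s(t;\varphi)$ is $s(t)$ computed at $\varphi$ and $\mathbf p$ is a vector of monomials that includes $t$. For small $\Phi$, this function has the required regularity. Call $\{t:x\in\cX,|s(t)-s_0|<\delta\}$ a slab. If $t'a_0=0$ $\nu$-a.e.\ on a slab of any width, then $a_0=0$. Indeed, $d$ ranges over an interval for each $x$, and $E[XX'\one\{X\in\cX\}]$ is nonsingular. So $\int at'\dd\nu$ has full column rank.

If $\cV=\operatorname{supp}F$, choose $K\ge3$ knots that cut $\cV$ into pieces of length at most $\delta$. Let $a_l$ have center $v_{l+1}$. On $\cV$, the functions $b_l,b_{l+1},b_{l+2}$ vanish at distance more than $2\delta$ from $v_{l+1}$. By \eqref{eq:reach}, this chain is interior.

\emph{Part (iii).} Take $\mathbf p(t)=t$. If $g>0$, the entry of $G_l$ belonging to the constant is positive. Next, $b_{k+1}=\sigma_k(b_k+b_{k+1})$. Under the probability measure proportional to $(b_k+b_{k+1})\dd F$, it follows that
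\[
\rho_{k+1}-\rho_k=\frac{\operatorname{Cov}(\sigma_k,r)}{E[\sigma_k](1-E[\sigma_k])}.
\]
This is nonzero when $r$ is strictly monotone, because $\sigma_k$ is monotone and nondegenerate.

\emph{Part (ii).} A finite signed measure with bounded support is zero if all its moments vanish. Hence $G_l\ne0$ once $\mathbf p$ contains enough monomials.

Suppose that $\rho_k=\rho_{k+1}$. Since $r$ is not constant on $(v_k,v_{k+1})$, some smooth $u$ with compact support in that interval has $E[u(V)\{r(V)-\rho_k\}]\ne0$. Replace $(b_k,b_{k+1})$ by $(b_k-\epsilon u,b_{k+1}+\epsilon u)$. The two averages move in opposite directions. For small $\epsilon>0$, nonnegativity, the supports and all inequalities $\rho_j\neq\rho_{j+1}$ already obtained are preserved. Finitely many such steps give Assumption \ref{a:rank}(b).

For the last claim, there is an interior point $s_0$ of $\cV$ such that $g$ is not linear on any slab centered at $s_0$. Otherwise the local coefficients would agree on overlapping slabs, and by connectedness $g$ would be linear on the whole set. Take $K=4$, knots within $\delta$ of $s_0$, $\cK_1=\{2,3\}$, and $a_1$ centered at $s_0$. This system is interior by \eqref{eq:reach}. The perturbation above gives $\rho_2\ne\rho_3$. A vector $(a_0,c_0)$ in the null space of $(A_1,G_1)$ for every $\mathbf p$ satisfies $t'a_0+c_0g(t)=0$ a.e.\ on the slab, so it is zero. These null spaces are finite-dimensional and decrease as monomials are added. Hence some finite $\mathbf p$ gives full column rank. \qed

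\subsection{Proof of Theorem \ref{th:main}}

Fix a half $I$ and work on the event in Assumption \ref{a:nuis}(i). Write $\hat\xi(\varphi)=\xi(\varphi,\hat m,\hat\omega)$ and $\xi(\varphi)=\xi(\varphi,m,\omega)$. These kernels and their first two derivatives in $\varphi$ are bounded on $\Phi$ by a fixed function with moments of all orders.

\emph{Convergence of the kernel.} Using dots for derivatives in $\varphi$, the derivative of \eqref{eq:xi} is
\[
b_k'(V_j)\Big(\int a_l\mu\dd d\Big)\dot V_j+b_k(V_j)\int\big(\dot a_l\mu+a_l\,\partial_v\mu\,\dot V_j\big)\dd d-w_{lk}\,\partial_v\mu(T_j,V_j)\dot V_j .
\]
Both $|\hat\xi(\phi)-\xi(\phi)|$ and $|\partial_\varphi\hat\xi(\phi)-\partial_\varphi\xi(\phi)|$ are thus bounded by finite sums of products $eu$, in which $e$ and $u$ have bounded moments of every order. The factor $e$ is one of $|\hat\omega-\omega|(T_j,Z_j)$, $|\Delta|(T_j,V_j)$ and
\[
\one\{V_j\in\operatorname{supp}b_k\}\int\one\{(d,X_i)\in\mathcal T_l\}|\Delta|(d,X_i,V_j)\dd d,
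\]
where $\Delta$ is $\hat m-m$ or its derivative in $v$. The pair $(X_i,V_j)$ has law $P_X\otimes F$. So $\|e\|_2=o_p(1)$ by Assumption \ref{a:nuis}(ii) and the Cauchy--Schwarz inequality. Since $E[e^2u^2]\le\|e\|_2\|eu^2\|_2$, both differences tend to zero in $L^2$ in probability.

\emph{Bias.} The components $\kappa_j(\phi)$ are unbiased. For the others, \eqref{eq:m} and Assumption \ref{a:weight}, applied to $\hat m-m$, give
\begin{equation}\label{eq:bias}
E[\hat\xi_{lk}(\phi)]-C_{lk}=\iint a_lb_k(\hat m-m)\dd\nu\dd F+E[\hat\omega_{lk}(m-\hat m)]=E[(\hat\omega_{lk}-\omega_{lk})(m-\hat m)].
\end{equation}
This is $o_p(n^{-1/2})$ by Assumption \ref{a:nuis}(iii). Lemma \ref{l:u} now gives
\[
\U_I\hat\xi(\phi)=\tau+\frac1N\sum_{i\in I}\Pi\xi(\phi)(O_i)+o_p(n^{-1/2}).
\]

\emph{First stage.} The law of large numbers for U-statistics and the $L^2$ convergence above give $\U_I\partial_\varphi\hat\xi(\phi)=\Gamma_1+o_p(1)$. By the bound on second derivatives,
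\[
\U_I\hat\xi(\hat\phi)=\U_I\hat\xi(\phi)+\{\Gamma_1+o_p(1)\}(\hat\phi-\phi)+O_p(n^{-1}).
\]
Averaging the halves shows that $\hat\tau$ has influence function $\psi_\tau$. Assumption \ref{a:rank} has not been used so far. Lemma \ref{l:id} and the delta method complete the proof. \qed

\subsection{Proof of Theorem \ref{th:cont}}

Let $\eta(z)=E[\zeta|Z=z]$. By independence $\lambda=1/p$. Proposition \ref{p:win}(i) then shows that the stacked vector of the $C_{lk}$ is $C=E[\zeta/p(Z)]=\int_{\cZ}\eta\dd z$.

On each cell, let $p_n$ be the average of $p$, and let $\eta_n$ be the mean of $\zeta$ given that $Z$ lies in the cell. Then $\sup_{\cZ}|p/p_n-1|=O(n^{-1/2})$. Also $\eta_n\to\eta$ in $L^2(\cZ)$. This is clear for continuous $\eta$, and it extends to all $\eta\in L^2$ because conditional expectation is a contraction and $p$ is bounded above and below. Each expected cell count is of order $\sqrt n$. Chernoff's inequality and a union bound therefore give $\sup_{\cZ}|\hat p/p_n-1|=o_p(1)$.

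When no cell is empty,
\begin{equation}\label{eq:hist}
\frac1n\sum_i\frac{\zeta_i}{\hat p(Z_i)}-C=\int_{\cZ}(\eta_n-\eta)\dd z+\frac1n\sum_{i:Z_i\in\cZ}\frac{\zeta_i-\eta_n(Z_i)}{\hat p(Z_i)} .
\end{equation}
On each cell, $\int\eta_n\dd z=\int\eta p/p_n\dd z$ and $\int(p/p_n-1)\dd z=0$. The first term on the right is thus
\[
\int_{\cZ}(\eta-\eta_n)(p/p_n-1)\dd z=O(n^{-1/2})\int_{\cZ}|\eta-\eta_n|\dd z=o(n^{-1/2}).
\]

For the second term, condition on the cell memberships of all observations. Then $\hat p$ is fixed, and the numerators are independent with mean zero. Replacing $\hat p$ by $p_n$ changes the term by a quantity with conditional second moment at most
\[
\sup_{\cZ}|1/\hat p-1/p_n|^2\;n^{-2}\sum_iE\big[|\zeta_i|^2\,\big|\,\text{cell of }Z_i\big]=o_p(n^{-1}).
\]
Next, $\{\zeta-\eta_n(Z)\}/p_n(Z)\to\{\zeta-\eta(Z)\}/p(Z)$ in $L^2$, and both have mean zero. So \eqref{eq:hist} equals $n^{-1}\sum_i\{\zeta_i-\eta(Z_i)\}/p(Z_i)+o_p(n^{-1/2})$.

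The functions $\kappa(\varphi)$ and $\zeta(\varphi)$ have two derivatives in $\varphi$, dominated near $\phi$ by a variable with moments of all orders. This uses only the smoothness of $a_l$, $b_k$, $h$ and $V(\varphi)$. Since $1/\hat p\to1/p$ uniformly in probability, Taylor's formula shows that evaluation at $\hat\phi$ adds $\Gamma_2(\hat\phi-\phi)+o_p(n^{-1/2})$. Hence $\tilde\tau$ has influence function $\psi_\tau$, again without Assumption \ref{a:rank}. Apply Lemma \ref{l:id} and the delta method. \qed

\subsection{Proof of Theorem \ref{th:bin}}

We study the kernel at a nonrandom value $\vartheta^\circ=\vartheta+(\delta',\epsilon')'$, as $n\to\infty$ and $\varrho=|\vartheta^\circ-\vartheta|\to0$. By conditioning, the conclusions apply to any consistent estimate from the other half.

We use one fact repeatedly. If $u(s,x)$ is Borel and polynomially bounded, then $s\mapsto E[u(s+X'\delta,X)]$ is bounded on bounded intervals, uniformly in $|\delta|\le1$. It converges to $E[u(s,X)]$ in $L^2$ on such intervals as $\delta\to0$, and so does its convolution with $k_n$. This follows from continuity of translation in $L^2$ for each $x$, dominated convergence in $x$, and the fact that $k_n$ is an approximate identity.

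\emph{Mean.} Put $S^\circ=S-X'\delta$ and $T^\circ_s=T_{s+X'\delta}$. Given $X$, the pair $(S^\circ,Z)$ has density $f_z(s+X'\delta)$, and $T=T_s^\circ$ when $S^\circ=s$. Therefore
\[
E[\xi_n(\alpha,\vartheta^\circ)]=\iint k_n(s-\tilde s)\{P_0(s)N_1(\tilde s)-P_1(s)N_0(\tilde s)\}\dd s\dd\tilde s,
\]
where
\begin{align*}
P_z(s)&=E[w(T_s^\circ)g(T_s^\circ)q_z(s+X'\delta)],\\
N_z(s)&=E\big[(\chi(X)-X'\epsilon)\{\alpha'T_s^\circ f_z(s+X'\delta)+g(T_s^\circ)q_z(s+X'\delta)\}\big].
\end{align*}
The support of $w$ confines $s$ and $\tilde s$ to a fixed bounded interval. Also $E[\chi(X)\alpha'T_{\tilde s}^\circ]=0$, because $T^\circ_{\tilde s}$ is linear in $X$. Expand $f_z$ and $q_z$, but not $g$ or $w$, around $s$. With dots now denoting derivatives in $s$, we get, uniformly over $|s-\tilde s|\le n^{-3/4}$,
\begin{align*}
P_z(s)&=q_z(s)E[(wg)(T_s^\circ)]+\dot q_z(s)E[(wg)(T_s^\circ)X']\delta+O(\varrho^2),\\
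N_z(\tilde s)&=q_z(s)E[(\chi-X'\epsilon)g(T_{\tilde s}^\circ)]-f_z(s)E[\alpha'T_{\tilde s}^\circ X']\epsilon\\
&\quad+E\big[\chi\{\alpha'T_{\tilde s}^\circ\dot f_z(s)+g(T_{\tilde s}^\circ)\dot q_z(s)\}X'\big]\delta+O(n^{-3/4}+\varrho^2).
\end{align*}
The two leading terms depend on $z$ only through $q_z(s)$. Their products cancel exactly in $P_0N_1-P_1N_0$. Hence
\begin{equation}\label{eq:mean}
E[\xi_n(\alpha,\vartheta^\circ)]=\Gamma_n(\vartheta^\circ-\vartheta)+O(n^{-3/4}+\varrho^2),
\end{equation}
where $\Gamma_n$ collects the products of one leading term and one coefficient of $\delta$ or $\epsilon$. Its entries are sums of integrals $\iint k_n(s-\tilde s)u(s)\tilde u(\tilde s)\dd s\dd\tilde s$, in which $u$ and $\tilde u$ converge in $L^2$. So $\Gamma_n$ converges. Its limit $\Gamma_3$ is obtained by setting $\tilde s=s$ and $\varrho=0$ in those products and integrating over $s$.

\emph{Second moment.} Since $S^\circ$ has a bounded density, $P(|S_1^\circ-S_2^\circ|\le n^{-3/4})=O(n^{-3/4})$. H\"older's inequality with exponents $6/5$ and $6$ gives $E|\xi_n|^2=O(n^{3/2}n^{-5/8})=o(n)$.

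\emph{Projection.} The conditional means of the kernel given its first and its second argument are
\[
w(T)(Y-T'\alpha)\sum_{z}(z-Z)(k_n*N_z)(S^\circ),\qquad(\chi(X)-X'\epsilon)Y\sum_{z}(Z-z)(k_n*P_z)(S^\circ).
\]
The convolutions are uniformly bounded wherever they contribute. They converge in $L^2$ on bounded intervals to $N_z^0(s)=q_z(s)E[\chi g(T_s)]$ and $P_z^0(s)=q_z(s)E[(wg)(T_s)]$. Because $S^\circ$ has a bounded density, they may be replaced by these limits with an error that vanishes in probability. Continuity of translation, given $X$, then allows $S^\circ$ to be replaced by $S$. By dominated convergence and \eqref{eq:mean}, $\Pi\xi_n(\alpha,\vartheta^\circ)$ converges in $L^2$ to
\[
\psi_0=w(T)(Y-T'\alpha)\sum_{z=0}^1(z-Z)N_z^0(S)+\chi(X)Y\sum_{z=0}^1(Z-z)P_z^0(S).
\]

\emph{Conclusion.} Lemma \ref{l:u} gives
\begin{equation}\label{eq:exp}
\U_I\xi_n(\alpha,\vartheta^\circ)=\frac1N\sum_{i\in I}\psi_0(O_i)+\{\Gamma_3+o(1)\}(\vartheta^\circ-\vartheta)+O(\varrho^2)+o_p(n^{-1/2}).
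\end{equation}
The second-moment and projection steps also apply to $-\partial_a\xi_n$, with $P_z(s)$ replaced by $E[w(T_s^\circ)T_s^{\circ\prime}f_z(s+X'\delta)]$. The mean of that kernel tends to $Q$, so $\hat Q\overset{p}{\to}Q$. Now $\check\alpha-\alpha=\hat Q^{-1}\U\xi_n(\alpha,\hat\vartheta)$. The two values of $\hat\vartheta-\vartheta$ are $O_p(n^{-1/2})$, and their average is $n^{-1}\sum_i\psi_\vartheta(O_i)+o_p(n^{-1/2})$. The first claim follows from \eqref{eq:exp}.

\emph{Choice of $c$ and $w$.} For each $s$ in the stated set, the residual of $g(T_s)$ on $X$ is nonzero. It then has nonzero inner product with the indicator $c$ of some rectangle with rational corners, and this inner product equals $E[\chi g(T_s)]$. There are countably many such rectangles, so one of them gives $\Lambda\ne0$ on a set of positive measure. Take $w(t)=t\operatorname{sign}\{\Lambda(d-x'\pi_2)\}\one\{|t|\le M\}$. Then
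\[
Q=\int|\Lambda(s)|\,E[T_sT_s'\one\{|T_s|\le M\}]\dd s .
\]
The null space of $Q$ decreases in $M$. A vector $a$ that lies in all these null spaces has $T_s'a=0$ almost surely for two distinct values of $s$. This forces $a_1=0$ and then $a_2=0$. So $Q$ is nonsingular for large $M$. \qed

\subsection{Proof of Lemma \ref{l:var}}

By the Cauchy--Schwarz inequality and the law of large numbers, it suffices to show that the estimated influence functions converge in empirical mean square.

For Theorem \ref{th:main}, replacing $\hat\phi$ by $\phi$ in $\hat\Pi_i$ has mean square effect $O_p(n^{-1})$, by the derivative bound and Jensen's inequality. Lemma \ref{l:u} then applies. The proof of the theorem shows that the estimate of $\Gamma_1$ is consistent, and Assumption \ref{a:first} covers $\hat\psi_\phi$.

For Theorem \ref{th:cont}, $\hat\phi$ and $\Gamma_2$ are handled in the same way, and $\hat p\to p$ uniformly in probability. Let $\hat\eta$ be the cell mean of $\zeta_i$. Then
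\[
E\Big[\frac1n\sum_{i:Z_i\in\cZ}|\hat\eta(Z_i)-\eta_n(Z_i)|^2\Big]\le\frac1n\sum_{\text{cells}}E\big[|\zeta|^2\,\big|\,Z\in\text{cell}\big]=O(n^{-1/2}),
\]
and $\eta_n\to\eta$ in $L^2$. In both cases $\hat\psi_\tau$ therefore converges, without Assumption \ref{a:rank}. Continuity of $\nabla H$ gives the claim.

For Theorem \ref{th:bin}, the kernel is linear in $a$. Lemma \ref{l:u}, applied to $\xi_n(\alpha,\hat\vartheta)$ and to $\partial_a\xi_n$, shows that $\hat\Pi_i\xi_n(\check\alpha,\hat\vartheta)$ converges to $\psi_0(O_i)$ in mean square. Take $\vartheta^\circ=\hat\vartheta+n^{-1/4}e$ in \eqref{eq:exp} and use $\check\alpha-\alpha=O_p(n^{-1/2})$. This gives
\[
\U\xi_n(\check\alpha,\hat\vartheta+n^{-1/4}e)=n^{-1/4}\{\Gamma_3e+o_p(1)\}+O_p(n^{-1/2}),
\]
so $\hat\Gamma_3\overset{p}{\to}\Gamma_3$. The least squares plug-in $\hat\psi_\vartheta$ converges in mean square under our moment conditions. \qed

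\subsection{Proof of Corollary \ref{c:set}}

The preceding proofs give $P(|\bar\tau-\tau|\le\hat c/\sqrt n)\to1-\varsigma$ and $\hat c=O_p(1)$. Since $\tau$ satisfies \eqref{eq:rank}, coverage follows. Every $\tau^\circ$ in the definition of $\mathcal A_n$ is within $e_n=O_p(n^{-1/2})$ of $\tau$.

Under Assumption \ref{a:rank}(b) and for small $e_n$, the consecutive differences $\theta^\circ_{l,k+1}-\theta^\circ_{lk}$ are nonzero and each $A_l^\circ$ has full rank. So $(G^\circ,\rho^\circ)$ also satisfies that assumption. The algebra of Lemma \ref{l:id} gives $a=H(\tau^\circ)=\alpha+O(e_n)$.

If $r=0$, then $\theta_{lk}=A_l\alpha$. Hence $G_l^\circ\rho_k^\circ=A_l^\circ(\alpha-a)+O(e_n)$ for $k\in\cK_l$, uniformly in $a$. Suppose that $|a-\alpha|$ exceeds a sufficiently large multiple of $e_n$. Then, for each $l$, these three vectors have positive inner product with $A_l^\circ(\alpha-a)$. The numbers $\rho_l^\circ,\rho_{l+1}^\circ,\rho_{l+2}^\circ$ are thus nonzero and share a sign. Since the triples overlap, all $\rho_k^\circ$ share a sign. This contradicts $\sum_kB_k^\circ\rho_k^\circ=0$, because $B_k^\circ>0$ for small $e_n$. \qed

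\subsection{Proof of Theorem \ref{th:lower}}

\emph{Upper bound.} Use the system of Proposition \ref{p:win}(iii), with $\phi$ known, $\hat m(t,v)=v$ and $\hat\omega_{lk}=a_lb_k$. By \eqref{eq:w}, $\omega_{lk}=a_lb_k/p$. On the support, $|\hat m-m|\le3\epsilon_n$ and $|\hat\omega-\omega|=O(\eta_n)$. By \eqref{eq:bias}, $\hat\tau$ has bias $O(\epsilon_n\eta_n)$. Its variance is $O(1/n)$, and both bounds are uniform. The quantities $A_l$, $B_k$ and $\rho_k$ are the same throughout $\mathcal P_n$, and $|G_l|$ is bounded above and away from zero. So $H$ is Lipschitz on a fixed neighborhood of all possible values of $\tau$, and the upper bound follows.

\emph{Lower bound.} It suffices to prove the displayed inequality, since the argument also applies along subsequences. Fix $M>0$ and $\varsigma>0$. Polynomials in $(D,Z)$ are dense in $L^2(V^2\dd P_*)$, where $P_*$ is the model with $\alpha_1=0$ and $g=p=1$. The function $D/V$ belongs to this space. So some polynomial $\Psi$ has $E_*[(V\Psi(D,Z)-D)^2]\le\varsigma$. Write
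\[
\Psi(d,z)=u_0(d)+u(d)'c(z),\qquad c_j(z)=z^j-\frac1{j+1},\quad j=1,\dots,q .
\]
Put
\[
\delta=\frac{2M}{\sqrt n},\qquad\varrho=\Big(\frac{\delta}{\epsilon_n\eta_n}\Big)^{1/2},\qquad\epsilon=\varrho\epsilon_n,\qquad\eta=\varrho\eta_n .
\]
Then $\varrho\to0$ and $\epsilon\eta=\delta$. In particular $\delta\le\epsilon$ for large $n$.

Cut $[0,1]$ into $n^3$ equal cells. Draw independent uniform vectors in $\{-1,1\}^q$, one per cell, and let $\sigma$ be the vector of the cell containing $x_1$. Consider two priors:
\[
\begin{array}{llll}
\text{prior }0:&\alpha_1=\delta,& p=1,& g=1+\epsilon\sigma'u(d);\\[2pt]
\text{prior }1:&\alpha_1=0,& p=1+\eta\sigma'c(z),& g=1+\delta u_0(d)+\epsilon\sigma'u(d).
\end{array}
\]
These formulas apply for $d\in[-1,2]$, and $g=1$ elsewhere. Each $p$ integrates to one in $z$. For large $n$ both priors are supported on $\mathcal P_n$.

Let $W=Y-V$ and $\mathcal L(s)=\exp(sW-s^2/2)$. After averaging over $\sigma$, the densities of one observation relative to $P_*$ are
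\[
L_0=E_\sigma[\mathcal L(s_0)],\qquad L_1=E_\sigma[(1+\eta\sigma'c(Z))\mathcal L(s_1)],
\]
where $s_0=\delta D+\epsilon V\sigma'u(D)$ and $s_1=\delta Vu_0(D)+\epsilon V\sigma'u(D)$. Both $s_0$ and $s_1$ are $O(\epsilon)$. Also $\mathcal L'(0)=W$, and $\mathcal L''(s)=O(e^{2|W|})$ for $|s|\le1$. Since $E[\sigma]=0$ and $E[\sigma\sigma']$ is the identity,
\begin{align*}
E_\sigma[\mathcal L(s_1)-\mathcal L(s_0)]&=\delta\{Vu_0(D)-D\}W+O(\delta\epsilon e^{2|W|}),\\
\eta E_\sigma[\sigma'c(Z)\mathcal L(s_1)]&=\eta\epsilon\,V\,u(D)'c(Z)\,W+O(\eta\epsilon^2e^{2|W|}).
\end{align*}
Adding these gives $L_1-L_0=\delta(V\Psi-D)W+O(\delta\epsilon e^{2|W|})$. For large $n$, $L_0\ge e^{-|W|-1/2}$. Under $P_*$, $W$ is standard normal and independent of $(Z,V)$. Therefore
\[
E_*[(L_1-L_0)^2/L_0]\le\delta^2\{c_0\varsigma+o(1)\},\qquad c_0=2E_*[W^2e^{|W|+1/2}].
\]
The chi-square divergence between the $n$-fold products of $L_1$ and $L_0$ is then at most $\exp\{4c_0M^2\varsigma+o(1)\}-1$.

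The law of $X_1$ does not depend on the signs. With probability at least $1-1/n$, the $n$ observations fall in distinct cells. On that event their signs are independent, so the prior mixture has the same density as the corresponding product. The total variation distance $\mathrm{TV}_n$ between the two mixtures thus satisfies
\[
\limsup_n\mathrm{TV}_n\le\{\exp(4c_0M^2\varsigma)-1\}^{1/2}.
\]
Every estimate is at distance at least $M/\sqrt n$ from $0$ or from $\delta$. Its largest probability of such an error over $\mathcal P_n$ is therefore at least $(1-\mathrm{TV}_n)/2$. Let $n\to\infty$ and then $\varsigma\to0$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small
\item Abrevaya, J., and H. Xu (2023): ``Estimation of Treatment Effects under Endogenous Heteroskedasticity,'' \emph{Journal of Econometrics}, 234, 451--478.
\item Ahn, H., and J. L. Powell (1993): ``Semiparametric Estimation of Censored Selection Models with a Nonparametric Selection Mechanism,'' \emph{Journal of Econometrics}, 58, 3--29.
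\item Alejo, J., A. F. Galvao, J. Martinez-Iriarte, and G. Montes-Rojas (2024): ``Endogenous Heteroskedasticity in Linear Models,'' arXiv:2412.02767, version of September 2026.
\item Balakrishnan, S., E. H. Kennedy, and L. Wasserman (2023): ``The Fundamental Limits of Structure-Agnostic Functional Estimation,'' arXiv:2305.04116.
\item Cattaneo, M. D., R. K. Crump, and M. Jansson (2014): ``Small Bandwidth Asymptotics for Density-Weighted Average Derivatives,'' \emph{Econometric Theory}, 30, 176--200.
\item Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018): ``Double/Debiased Machine Learning for Treatment and Structural Parameters,'' \emph{Econometrics Journal}, 21, C1--C68.
\item Chernozhukov, V., W. K. Newey, and R. Singh (2022): ``Automatic Debiased Machine Learning of Causal and Structural Effects,'' \emph{Econometrica}, 90, 967--1027.
\item D'Haultf\oe uille, X., and P. F\'evrier (2015): ``Identification of Nonseparable Triangular Models with Discrete Instruments,'' \emph{Econometrica}, 83, 1199--1210.
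\item Escanciano, J. C., and T. P\'erez-Izquierdo (2023): ``Automatic Locally Robust GMM with Machine-Learning-Generated Regressors,'' arXiv:2301.10643, version of March 2026.
\item Florens, J. P., J. J. Heckman, C. Meghir, and E. Vytlacil (2008): ``Identification of Treatment Effects Using Control Functions in Models with Continuous, Endogenous Treatment and Heterogeneous Effects,'' \emph{Econometrica}, 76, 1191--1206.
\item Hirano, K., G. W. Imbens, and G. Ridder (2003): ``Efficient Estimation of Average Treatment Effects Using the Estimated Propensity Score,'' \emph{Econometrica}, 71, 1161--1189.
\item Holtz-Eakin, D., W. Newey, and H. S. Rosen (1988): ``Estimating Vector Autoregressions with Panel Data,'' \emph{Econometrica}, 56, 1371--1395.
\item Imbens, G. W., and W. K. Newey (2009): ``Identification and Estimation of Triangular Simultaneous Equations Models without Additivity,'' \emph{Econometrica}, 77, 1481--1512.
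\item Jin, J., and V. Syrgkanis (2024): ``Structure-Agnostic Optimality of Doubly Robust Learning for Treatment Effect Estimation,'' arXiv:2402.14264.
\item Lewbel, A., and S. M. Schennach (2007): ``A Simple Ordered Data Estimator for Inverse Density Weighted Expectations,'' \emph{Journal of Econometrics}, 136, 189--211.
\item Masten, M. A., and A. Torgovitsky (2014): ``Instrumental Variables Estimation of a Generalized Correlated Random Coefficients Model,'' arXiv:1310.6643.
\item Newey, W. K., and S. Stouli (2025): ``Identification of Treatment Effects under Limited Exogenous Variation,'' cemmap working paper CWP06/25, arXiv:1811.09837.
\item Robins, J. M., and Y. Ritov (1997): ``Toward a Curse of Dimensionality Appropriate (CODA) Asymptotic Theory for Semi-Parametric Models,'' \emph{Statistics in Medicine}, 16, 285--319.
\item Robins, J. M., A. Rotnitzky, and L. P. Zhao (1994): ``Estimation of Regression Coefficients When Some Regressors Are Not Always Observed,'' \emph{Journal of the American Statistical Association}, 89, 846--866.
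\item Torgovitsky, A. (2015): ``Identification of Nonseparable Models Using Instruments with Small Support,'' \emph{Econometrica}, 83, 1185--1197.
\end{list}

\end{document}
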